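# Minimal Size of Markov Chain Abstractions for the Expected Power of Low-Noise Thermostatically Controlled Loads over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many states a Markov chain needs in order to reproduce the expected power of a Thermostatically Controlled Load (TCL) within a fraction $\eta<1/2$ of its rated power. The set-point and the physical time horizon are fixed, and the sampling step tends to zero. The noise is Gaussian with polynomially vanishing intensity, or absent. A natural number of temperature bins is then $\Lambda=M/(1+\sigma^2M^2)$, where $M$ is the number of steps per thermal time constant and $\sigma^2$ is the noise variance per step. We show that polynomially fewer states suffice. For all but countably many $\eta$, the least number is $\Lambda^{1-\Gamma(2\eta)+o(1)}$, where $\Gamma$ is the value of an explicit packing problem for intervals. The exponent lies in $[1/2,1)$ and does not depend on the parameters of the load. It jumps from $1-1/(2^K-1)$ to $1-2^{-K}$ as $\eta$ decreases through $1/(2K)$, for each integer $K\ge2$. In the same regime, reproducing the law of the first switching time takes $\Lambda^{1+o(1)}$ states, whereas a linear model of the expected power needs only $O(\log^3\Lambda)$.

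## 1. Introduction

Finite Markov chains are a standard description of large populations of Thermostatically Controlled Loads (TCL). A chain for one load yields a linear model of the population, on which estimation and control can be based, and the cost of these tasks grows with the number of states. Starting from the load dynamics of [7, 14], the work in [13] builds such a chain by dividing the dead-band into bins. The contribution in [8] derives one from the Fokker–Planck equations. Esmaeil Zadeh Soudjani and Abate [9] apply the formal abstraction technique of [1], and prove a bound on the error in the expected power over a finite horizon.

The case study in [9] contains models of very different sizes. At low noise the formal abstraction has 1404 states, and the empirically tuned model of [13] has 140. In another experiment a chain with 204 states is reduced to a linear model of order 6, whose state matrix is no longer stochastic. This suggests a question that, to our knowledge, has not been raised: *how small can a Markov chain be if it only has to meet the guarantee of [9], namely to reproduce the expected power?*

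At low noise the expected power rises sharply at a predictable time, so the chain has to act as a timer. Aldous and Shepp [2] show that the least variable absorption time with a given number of states is the Erlang one. Discrete-time counterparts are given in [19, 21]. These results suggest that a line of bins cannot be improved. However, they concern a hitting time, whereas the expected power involves only the marginal law at each time. Lower bounds in positive realization theory [4, 12] do concern marginals, but they address exact realization.

The closest work on approximate marginals is in automata theory. Freivalds [10] recognizes a single given length with polylogarithmically many states by counting modulo a random prime; see also [3]. Deciding whether a given length has been *exceeded* takes polynomially many states, by the one-way communication bound for comparing integers [15]. Nelson and Yu [17] determine the memory needed for approximate counting [16] up to a constant factor in the number of bits. Such bounds leave the exponent of the number of states undetermined.

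This article determines the exponent, for all but countably many error levels, for an uncontrolled load at low noise over a fixed physical horizon. The construction splits a homogeneous population into clusters with different dynamics, each of which ignores certain time scales. The matching lower bound holds for every Markov chain and assumes no relation between states and temperatures. The same arguments give the exponent for approximating a pure delayed step.

Section 2 introduces the model and states the main results. Section 3 describes the construction, and Section 4 the lower bound. Section 5 relates the results to the case study of [9]. The proofs are in the Appendix.

## 2. Abstractions of a Homogeneous Population of TCL

### 2.1. Model of a Single TCL

As in [9], a cooling load has temperature $\theta(t)$ and mode $m(t)\in\{0,1\}$, with

$$
\theta(t+1)=a\,\theta(t)+(1-a)\,\theta^{(m(t))}+w(t),\qquad
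m(t+1)=\begin{cases}0,&\theta(t)<\theta_-,\\ 1,&\theta(t)>\theta_+,\\ m(t),&\text{otherwise.}\end{cases}
\tag{2.1}
$$

Here $\theta^{(m)}=\theta_a-mRP_{rate}$, and we assume $\theta^{(1)}<\theta_-<\theta_+<\theta^{(0)}$. For a sampling step $h$ we put $M=RC/h$ and $a=e^{-1/M}$. The variables $w(t)$ are independent with law $\mathcal N(0,\sigma^2)$. The horizon is $N=\lfloor T_d/h\rfloor$ steps, and the initial state $s_0=(m_0,\theta_0)$ ranges over $\mathcal S=\{0,1\}\times[\theta_-,\theta_+]$. We write $\mu(t)=\mathbb E[m(t)\mid s_0]$. The times $t$ at which $m(t)\ne m(t-1)$ are denoted by $\tau_1<\tau_2<\cdots$.

**Assumption 1.** The physical parameters, the unit of temperature and $T_d>0$ are fixed, and $h\to0$. The noise level $\sigma=\sigma(h)$ satisfies $0\le\sigma\le M^{-1/2-\kappa}$ for a fixed $\kappa\in(0,1/2)$.

Assumption 1 is in force in all statements about the load. It says that the noise intensity $\sigma^2/h$ vanishes at least as fast as some power of $h$. Sizes are measured against

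$$
\Lambda=\frac{M}{1+\sigma^2M^2},\qquad\text{which satisfies}\qquad \tfrac12M^{2\kappa}\le\Lambda\le M .
$$

### 2.2. Three Measures of Size

A chain $z(t)$ with $n$ states, transition matrix $P$, initial law $p$ and output vector $H\in[0,1]^n$ has expected output $\hat\mu(t)=p^TP^tH$.

**Definition 2.1.** Let $0<\eta<1/2$.

- $n_{pow}(\eta)$ is the least $n$ for which there are $P$, $H$ and initial laws $p(s_0)$ with $|\hat\mu(t)-\mu(t)|\le\eta$ for all $0\le t\le N$ and $s_0\in\mathcal S$.
- $n_{lin}(\eta)$ is defined in the same way, but $P$, $H$ and $p(s_0)$ may have arbitrary real entries.
- $n_{sw}(\eta)$ is the least $n$ for which there are a chain, initial laws $p(s_0)$ and a set of states whose hitting time $\hat\tau$ satisfies $|\mathsf P(\hat\tau\le t)-\mathsf P(\tau_1\le t)|\le\eta$ for the same $t$ and $s_0$.

The first quantity corresponds to the guarantee in [9]. With one copy of the chain for each of $n_p$ loads, the expected total power is reproduced within $\eta\, n_pP_{rate,ON}$, where $P_{rate,ON}$ is the consumption of one load in the ON mode. The output can be made binary by doubling the number of states, and the aggregation step of [9] then applies unchanged. For comparison, the error bound in [9] falls below $\eta$ only when the number of bins is at least of order $M/\sigma$.

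### 2.3. The Least Number of States

A *gap set* is a finite union $G$ of open subintervals of $(0,1)$. Its length is $|G|$, and its *shadow* is

$$
\operatorname{sh}G=\{x>0:\ (x,2x)\cap G\neq\emptyset\}.
$$

Thus the shadow of $(u,v)$ is $(u/2,v)$. For $0<q<1$, let $\Gamma(q)$ be the supremum of the numbers $\gamma$ for which some random gap set $G$, taking finitely many values, satisfies

$$
|G|\ge\gamma\ \text{ surely},\qquad \mathsf P(x\in\operatorname{sh}G)\le q\ \text{ for every }x>0 .
\tag{2.2}
$$

The function $\Gamma$ is nondecreasing. We denote its one-sided limits by $\Gamma(q\pm)$.

**Theorem 2.2.** Under Assumption 1, for every fixed $\eta\in(0,1/2)$,

$$
1-\Gamma(2\eta+)\le\liminf_{h\to0}\frac{\log n_{pow}(\eta)}{\log\Lambda}\le\limsup_{h\to0}\frac{\log n_{pow}(\eta)}{\log\Lambda}\le1-\Gamma(2\eta-).
\tag{2.3}
$$

In particular, $n_{pow}(\eta)=\Lambda^{1-\Gamma(2\eta)+o(1)}$ for all but countably many $\eta$.

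We do not have a closed form for $\Gamma$ at every point. The next result gives its exact behaviour at the points $1/K$.

**Theorem 2.3.** For integers $K$,

$$
\Gamma\big(\tfrac1K-\big)=2^{-K}\quad(K\ge1),\qquad
\Gamma\big(\tfrac1K\big)=\Gamma\big(\tfrac1K+\big)=\frac1{2^K-1}\quad(K\ge2).
$$

The exponent $1-\Gamma(2\eta)$ is therefore below one at every error level, and it has infinitely many jumps. On each interval below, it moves monotonically between the two limits shown.

| Error $\eta$ | Limit at the right end | Limit at the left end |
|---|---|---|
| $(1/4,\,1/2)$ | $1/2$ | $2/3$ |
| $(1/6,\,1/4)$ | $3/4$ | $6/7$ |
| $(1/8,\,1/6)$ | $7/8$ | $14/15$ |
| $\big(\frac1{2K+2},\frac1{2K}\big)$ | $1-2^{-K}$ | $1-\frac1{2^{K+1}-1}$ |

The other two measures of size behave differently.

**Theorem 2.4.** Under Assumption 1, for every fixed $\eta\in(0,1/2)$,

$$
n_{sw}(\eta)=\Lambda^{1+o(1)},\qquad n_{lin}(\eta)=O(\log^3\Lambda).
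$$

Hence a chain that also preserves the probability of having switched by time $t$, which is a reachability property of the kind treated in [1], must be polynomially larger than the expected power requires. In the other direction, dropping the Markov structure reduces the size from polynomial to polylogarithmic.

### 2.4. Properties of the Switching Times

Only two properties of (2.1) are used. Let $T_i=T_i(s_0)$ be the $i$th switching time of the noise-free continuous-time thermostat, in units of $RC$. The differences $T_{i+1}-T_i$ alternate between two positive constants, in an order that depends only on $m_0$. Put

$$
W=1+\sigma M^{3/2}\le2M\Lambda^{-1/2},\qquad \beta(t)=\min\{t,\ \sigma M\sqrt t\}.
$$

**Lemma 2.5.** For each fixed $i$, the variable $(\tau_i-MT_i)/W$ is bounded in probability as $h\to0$, uniformly in $s_0\in\mathcal S$.

**Lemma 2.6.** Fix $i$. Let $\hat\tau$ be an integer-valued random variable such that $\mathsf P\big(|\hat\tau-\tau_i|>\epsilon\beta(\tau_i)\big)\to0$ uniformly in $s_0$, for some $\epsilon=\epsilon(h)\to0$. Then $\mathsf P(\hat\tau\le t)-\mathsf P(\tau_i\le t)\to0$, uniformly in $t\le N$ and $s_0$.

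Fix an integer $I\ge1$ with $T_{I+1}>1+T_d/RC$ for all $s_0$. By Lemma 2.5, uniformly in $t\le N$ and $s_0$,

$$
\mu(t)=m_0+(1-2m_0)\sum_{i=1}^I(-1)^{i-1}\,\mathsf P(\tau_i\le t)+o(1).
\tag{2.4}
$$

## 3. Construction of Small Abstractions via Clustering

### 3.1. Counters That Ignore Some Time Scales

We begin with an informal example. Suppose that the output should change from 0 to 1 at time $Q$, and split the population into two equal clusters.

The first cluster counts time exactly, modulo a random number slightly larger than $Q^{2/3}$. When $|t-Q|\lesssim Q^{2/3}$, its residue shows on which side of $Q$ the time lies. At other times the residue is unlikely to be close to that of $Q$, and the cluster outputs $1/2$.

The second cluster increments a counter with probability $Q^{-1/3}$ at each step. It uses about $Q^{2/3}$ states and knows the time to within about $Q^{2/3}$. It answers correctly when $|t-Q|\gtrsim Q^{2/3}$, and outputs $1/2$ otherwise.

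At every time one cluster is right and the other at worst abstains. The error is therefore about $1/4$, with about $Q^{2/3}$ states.

In general, call $x$ the *scale* of the duration $Q^{1-x}$. To resolve scale $x$ after $Q$ steps, a randomized counter must move at scale $\min\{2x,1\}$. A cluster that omits the scales in $G$ thus saves a factor $Q^{|G|}$ and loses the scales in $\operatorname{sh}G$. This is the origin of (2.2).

**Theorem 3.1.** Fix an integer $I$, an error $\eta\in(0,1/2)$ and $\gamma<\Gamma(2\eta-)$. Let $Q$ be a sufficiently large integer, and let $F$ be a $\{0,1\}$-valued function on the integers with at most $I$ jumps, all in $[-Q,Q]$. Then there is a chain with at most $Q^{1-\gamma}$ states, an output $H$ and initial laws $p_{y_0}$ such that

$$
|p_{y_0}^TP^kH-F(y_0+k)|\le\eta\qquad\text{for all integers } |y_0|\le Q,\ \ 0\le k\le Q .
$$

The proof combines random increments as in [16], random moduli as in [10], and the sampling argument of Newman [18].

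### 3.2. Abstraction of the TCL

A noisy load does not keep exact time, so the counter need not be updated at every step. We drive it by a random clock that ticks slightly more than $\Lambda$ times over the horizon. The dependence on $s_0$ is carried by the initial law.

**Theorem 3.2.** Under Assumption 1, for every fixed $\eta\in(0,1/2)$,

$$
n_{pow}(\eta)\le\Lambda^{1-\Gamma(2\eta-)+o(1)},\qquad n_{sw}(\eta)\le\Lambda^{1+o(1)}.
$$

## 4. Lower Bound for Arbitrary Markov Chains

A general chain has no clusters, so we attach a gap set to each of its trajectories. It records the scales at which the trajectory often returns to an earlier state.

### 4.1. Returns of a Trajectory

Let $b\ge4$ be even, let $J$ and $L_J$ be positive integers, and put $L_j=b^{J-j}L_J$. For $0\le j\le J$, divide $\{0,\dots,L_0-1\}$ into $b^j$ consecutive *blocks of level $j$*, each of length $L_j$. A block of level $j<J$ *has a return* if it contains times $k$ and $k+\ell$ with $z(k)=z(k+\ell)$ and $\ell\ge L_{j+1}$. Let $f_j$ be the fraction of the blocks of level $j$ that have a return.

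**Lemma 4.1.** Every trajectory on $n$ states satisfies

$$
\sum_{j=0}^{J-1}(1-f_j)\le\frac{\log n}{\log(b/2)} .
$$

### 4.2. Returns Prevent Sharp Transitions

Returns force the expected output to vary slowly in time. This principle is familiar from the zero-two law [20]. We need a version that holds along trajectories and at a prescribed scale.

Let $t_*$ and $\Delta$ be positive integers with $L_0+\Delta\le t_*$. For $k<L_0$ and $r\ge k$, put

$$
Y_k(r)=(P^{r-k}H)(z(k)),\qquad
D_k^\Delta=\frac1\Delta\sum_{i=1}^{\Delta}\big[Y_k(t_*+i)-Y_k(t_*+1-i)\big].
$$

Thus $D_k^\Delta$ is the rise of the output across $t_*$, as predicted at time $k$. For $\varepsilon>0$, let $\mathcal E_\Delta$ be the event that $D^\Delta_k>\varepsilon$ for all $k<L_0$.

**Lemma 4.2.** We have $\mathsf P(\mathcal E_\Delta)\ge\mathbb E D_0^\Delta-\varepsilon$. Moreover, if $j<J$ and $L_j\le\varepsilon\Delta/4$, then

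$$
\mathsf P\big(\mathcal E_\Delta\cap\{f_j\ge\varepsilon\}\big)\le\frac{16\,\Delta^2}{\varepsilon^3\,b^j\,L_{j+1}^2}.
$$

**Theorem 4.3.** Fix $\eta\in(0,1/2)$ and $c>0$. Consider a sequence of chains with $n$ states and outputs in $[0,1]$, together with numbers $\Lambda\to\infty$ and integers $t_*\ge c\Lambda$. Suppose that for every fixed $x\in(0,1/2)$, with $\Delta=\lceil t_*\Lambda^{-x}\rceil$,

$$
\liminf\ \frac1\Delta\sum_{i=1}^\Delta\big[\hat\mu(t_*+i)-\hat\mu(t_*+1-i)\big]\ge1-2\eta .
\tag{4.1}
$$

Then $\liminf\log n/\log\Lambda\ge1-\Gamma(2\eta+)$. If in addition $PH\ge H$ entrywise, then $\liminf\log n/\log\Lambda\ge1$.

Theorems 3.1 and 4.3 do not refer to temperatures. Applying the first with $2Q$ in place of $Q$, and the second with $t_*=\Lambda=Q$, gives the following.

**Corollary 4.4.** Fix $\eta\in(0,1/2)$. The least number of states of a chain with $|\hat\mu(t)-\mathbb 1_{\{t>Q\}}|\le\eta$ for $0\le t\le2Q$ satisfies the bounds (2.3) as $Q\to\infty$, with $Q$ in place of $\Lambda$.

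## 5. Relation to the Case Study

The following calculation is heuristic and is not used in the proofs. It explains why $\Lambda$ is the natural size of a bin model.

Let $v\asymp1/M$ be the temperature drift per step in one mode, and let $\delta=\theta_+-\theta_-$. A line of $n_d$ equal bins that moves one bin at a time with mean displacement $v$ has second moment $v\delta/n_d$. Matching the true second moment $v^2+\sigma^2$ gives

$$
n_d=\frac{\delta v}{v^2+\sigma^2}\asymp\Lambda .
$$

The low-noise experiment of [9] has $\delta=0.5$ and $\sigma^2=10^{-5}$, with $v\approx1/600$ when OFF and $v\approx1/450$ when ON. The formula gives $65.2+74.4\approx140$ states, which is the number found there by empirical tuning. For the larger noise level in [9] it gives about 2 states against a tuned value of 10, but that experiment is far from the low-noise regime.

The savings of Theorem 2.2 are asymptotic. We do not claim that the construction improves on a bin model with 140 states.

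## 6. Conclusions and Future Work

For an uncontrolled low-noise TCL over a fixed physical horizon, the expected power can be reproduced with polynomially fewer Markov states than the first switching time. The exponent depends only on the permitted error, and does so discontinuously.

It remains open to find $\Gamma$ in closed form, and to determine the growth of $n_{pow}(\eta)$ exactly at the jumps. The construction also relies on a bounded number of cycles and on a fixed set-point. Growing horizons and controlled loads call for a separate analysis.

## Appendix. Proofs of the Statements

Besides standard martingale inequalities, we use two facts. The first is the divisor bound [11]: a nonzero integer of size $O(Q)$ has $Q^{o(1)}$ divisors. The second is Hoeffding's inequality [5]: the average of $k$ independent variables in $[0,1]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$.

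### Proof of Theorem 2.3

*Upper bound below $1/K$.* If $|G|>2^{-K}$, then $G$ meets one of the intervals $(2^{-i},2^{1-i})$, $1\le i\le K$. By (2.2) each is met with probability at most $q$, so $Kq\ge1$. Hence $\Gamma(\frac1K-)\le2^{-K}$.

*Lower bound below $1/K$.* Fix $0<\gamma<2^{-K}$. Call $x\ge0$ *free* if, for some integer $L\ge0$, there is a list of $KL$ gap sets of length $\gamma$ whose shadows cover every point at most $L$ times, and every point of $(0,x)$ at most $L-1$ times. The empty list shows that $0$ is free.

Let $x<\gamma$ be free. Put $b_K=1$ and $b_{i-1}=(b_i-\gamma+x)/2$, so that

$$
b_0=2^{-K}-(1-2^{-K})(\gamma-x)\ge x+2^{-K}-\gamma .
$$

For $1\le i\le K$, the set $(0,x)\cup(2b_{i-1},b_i)$ has length $\gamma$ and shadow $(0,x)\cup(b_{i-1},b_i)$. Add these $K$ sets to $K$ copies of the old list. The new list has $K(KL+1)$ members. Its shadows cover every point at most $KL+1$ times, and every point of $(0,b_0)$ at most $KL$ times. So $b_0$ is free.

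After finitely many repetitions some $x\ge\gamma$ is free. Append $(0,\gamma)$ to its list and choose a member uniformly. This gives (2.2) with $q=L/(KL+1)<1/K$.

*Lower bound at $1/K$.* Put $\gamma=1/(2^K-1)$ and $b_i=(2^i-1)\gamma$. The $K$ intervals $(2b_i,b_{i+1})$, $0\le i<K$, have length $\gamma$ and disjoint shadows. Choose one uniformly.

*Upper bound above $1/K$.* Let $K\ge2$ and $\omega=2^{-K}$. Suppose that $1/(2^K-1)<\gamma<\Gamma(\frac1K+)$. Decreasing $\gamma$ if necessary, we have $\omega<\gamma<2\omega$. For every small $\varepsilon>0$ there is a random gap set with $|G|>\gamma$ and shadow probabilities at most $1/K+\varepsilon$.

For each $x\in\{\omega,\gamma\}$, the set $G$ meets at least one of the intervals $(2^ix,2^{i+1}x)$, $0\le i<K$. Each is met with probability at most $1/K+\varepsilon$. So outside an event of probability $O(\varepsilon)$ exactly one is met, and its index $i_x$ is within $O(\varepsilon)$ of being uniformly distributed.

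Since $2^{i_\gamma}\gamma<\sup G\le2^{i_\omega+1}\omega$, we have $i_\gamma\le i_\omega$. Comparing means shows that the two indices agree outside an event of probability $O(\varepsilon)$. Let $\mathsf P_i$ and $\mathbb E_i$ denote conditioning on both indices being defined and equal to $i$. Then

$$
\sum_{i=0}^{K-1}\mathsf P_i(x\in\operatorname{sh}G)\le1+O(\varepsilon)\qquad\text{for all }x>0.
\tag{A.1}
$$

Put $\overline g=\sup G$, $\underline g=\inf\big(G\cap(\omega,1)\big)$ and $\ell=|G\cap(0,\omega)|$, so that $\overline g-\underline g\ge\gamma-\ell$. Let $V_i=[2^i\gamma,2^{i+1}\omega]$. Under $\mathsf P_i$ we have $\overline g\in V_i$. If $i\ge1$, then also $\underline g\in V_i$, because $G\cap(\omega,1)$ lies above $2\omega>\gamma$.

Let $i\ge1$ and let $x$ be interior to $V_{i-1}$. Under $\mathsf P_{i-1}$, the inequality $\overline g>x$ implies $x\in\operatorname{sh}G$. Under $\mathsf P_i$, so does $\underline g<2x$. Thus (A.1) gives

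$$
\mathsf P_{i-1}(\overline g>x)\le\mathsf P_i(\underline g/2\ge x)+O(\varepsilon).
$$

Both variables take their values in $V_{i-1}$. Integrating over this interval gives $2\mathbb E_{i-1}\overline g\le\mathbb E_i\underline g+O(\varepsilon)$, and hence

$$
\mathbb E_i\overline g\ge2\,\mathbb E_{i-1}\overline g+\gamma-\mathbb E_i\ell-O(\varepsilon).
$$

Since $G\subset\operatorname{sh}G$, integrating (A.1) over $(0,\omega)$ gives $\sum_i\mathbb E_i\ell\le\omega+O(\varepsilon)$. Therefore

$$
\mathbb E_0\overline g\ge\omega+\gamma-\mathbb E_0\ell\ge\gamma+\sum_{i\ge1}\mathbb E_i\ell-O(\varepsilon).
$$

Iterating the recursion, we obtain

$$
1\ge\mathbb E_{K-1}\overline g\ge(2^K-1)\gamma+\sum_{i\ge1}\big(2^{K-1}-2^{K-1-i}\big)\mathbb E_i\ell-O(\varepsilon).
$$

The sum is nonnegative, so this is impossible for small $\varepsilon$. ∎

### Proof of Lemma 2.5

Let $Z(0)=0$ and $Z(t+1)=aZ(t)+w(t)$. Fix $\bar T>1+\sup_{s_0}T_i$ and put $\zeta=\max_{t\le\bar TM}|Z(t)|$. Doob's inequality for the martingale $a^{-t}Z(t)$ gives $\mathbb E\zeta^2=O(\sigma^2M)=o(1)$.

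The process $\bar\theta=\theta-Z$ satisfies

$$
\bar\theta(t+1)-\theta^{(m(t))}=e^{-1/M}\big(\bar\theta(t)-\theta^{(m(t))}\big).
$$

It therefore follows the noise-free flow of the current mode, and moves by $O(1/M)$ per step. In the OFF mode, a switch at the next step is impossible when $\bar\theta\le\theta_+-\zeta$ and certain when $\bar\theta>\theta_++\zeta$. The ON mode is symmetric.

Suppose that $\zeta$ is below a small constant. By induction, each of the first $i$ phases ends with $\bar\theta$ within $\zeta+O(1/M)$ of its threshold. The travel time of the flow is a Lipschitz function of its end points near the dead-band. Hence $\tau_i=MT_i+O(1+M\zeta)$, and $\mathbb E[1+M\zeta]=O(W)$. ∎

### Proof of Lemma 2.6

If $\sigma=0$, then $\beta=0$ and the claim is immediate. Let $\sigma>0$. We first show that, from any initial state in $\{0,1\}\times\mathbb R$ and for integers $t\ge2$ and $r\ge1$ of size $O(M)$,

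$$
\mathsf P(t<\tau_1\le t+r)=O\big(\sqrt{r/\beta(t)}\big).
\tag{A.2}
$$

By symmetry, take the initial mode to be OFF. Let $\tilde\theta$ be the temperature of a load that has the same noise and never switches. The event in (A.2) implies $\tilde\theta(t-1)\le\theta_+<\tilde\theta(t-1+j)$ for some $1\le j\le r$. We have

$$
\tilde\theta(t-1+j)-\theta_+=a^j\big(\tilde\theta(t-1)-\theta_+\big)+(1-a^j)\big(\theta^{(0)}-\theta_+\big)+Z'(j),
$$

where $Z'$ is a copy of $Z$ independent of $\tilde\theta(t-1)$. The event therefore implies

$$
0\le\theta_+-\tilde\theta(t-1)\le V,\qquad V=a^{-r}\Big[\big(\theta^{(0)}-\theta_+\big)\frac rM+\max_{j\le r}|Z'(j)|\Big].
$$

Here $\mathbb EV=O(r/M+\sigma\sqrt r)$. The variable $\tilde\theta(t-1)$ is independent of $V$ and is Gaussian, with variance at least a constant times $\sigma^2t$. So the probability is $O\big(r/(\sigma M\sqrt t)+\sqrt{r/t}\big)$. This gives (A.2) when $r\le\beta(t)$, and (A.2) is trivial otherwise.

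Now suppose that $|\hat\tau-\tau_i|\le\epsilon\beta(\tau_i)$ and that exactly one of $\hat\tau,\tau_i$ is at most $t$. Then $|\tau_i-t|\le|\hat\tau-\tau_i|\le\epsilon\tau_i$, so $\tau_i\le2t$ for small $\epsilon$. As $|\hat\tau-\tau_i|\ge1$, it follows that

$$
r:=2\epsilon\beta(t)\ge1\qquad\text{and}\qquad|\tau_i-t|\le r .
$$

Note that $r\le2\epsilon t$. For $i=1$, this event has probability $O(\sqrt\epsilon)$ by (A.2).

For $i\ge2$, Lemma 2.5 gives a constant $c>0$ such that $\tau_i-\tau_{i-1}\ge2cM$ with probability $1-o(1)$. Since $r=o(M)$, we may restrict to $t-\tau_{i-1}\ge cM$, where $\beta(t-\tau_{i-1})\asymp\beta(t)$. The strong Markov property at $\tau_{i-1}$ and (A.2) bound the probability by $O(\sqrt\epsilon)+o(1)$. ∎

### Proof of Theorem 3.1

We may assume that $F$ is not constant. Place its jumps at half-integers, and let $\operatorname{dist}(y)$ be the distance from $y$ to the nearest jump. For $y=y_0+k$ we have $0<\operatorname{dist}(y)\le3Q$.

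Choose $q<2\eta$, a number $\gamma'>\gamma$, and a random gap set $G$ that satisfies (2.2) with $\gamma'$ and $q$. Let $\varepsilon>0$ be small.

*The chain.* Given $G$, introduce one *dial* for each connected component $[u,v]$ of $[0,1]\setminus G$. The number of dials is bounded independently of $Q$. The parameters of a dial are

$$
d=\lceil Q^{1-v-4\varepsilon}\rceil,\qquad B=3Q^{1-u},\qquad \nu_0=\lceil Q^{v-u+5\varepsilon}\rceil,\qquad
r=\begin{cases}Q^{1-v/2-\varepsilon},&v<1,\\0,&v=1,\end{cases}
$$

and a modulus $\nu$ drawn uniformly from $\{\nu_0,\dots,2\nu_0\}$. An integer $\xi$ starts at $\lfloor y_0/d\rfloor$ and increases by one with probability $1/d$ at each step, independently of everything else. The dial stores only $\xi\bmod\nu$.

A *candidate* of the dial is an integer $\xi'\equiv\xi\pmod\nu$ with $r<\operatorname{dist}(d\xi')\le2B$. The candidates are determined by the stored residue. If some dial has a candidate, select one by a fixed rule and output $F(d\xi')$. Otherwise output $1/2$. Given $G$ and the moduli, this is a Markov chain with at most $\prod 2\nu_0\le Q^{1-\gamma'+O(\varepsilon)}$ states.

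*Wrong outputs are rare.* After $k$ steps, $d\xi-y$ has mean of size at most $d-1$ and variance $k(d-1)$. It vanishes if $v=1$, since then $d=1$. Otherwise its second moment is at most $2Q^{2-v-4\varepsilon}$. In both cases,

$$
\mathsf P(|d\xi-y|>r)\le2Q^{-2\varepsilon}.
$$

Next, at most $I(4B/d+1)=O(Q^{v-u+4\varepsilon})$ integers $\xi'$ satisfy $\operatorname{dist}(d\xi')\le2B$. Such a $\xi'\ne\xi$ is a candidate only if $\nu$ divides $\xi'-\xi$, which is a nonzero integer of size $O(Q)$. Since $\nu$ is independent of $\xi$, the divisor bound shows that a candidate other than $\xi$ exists with probability at most $Q^{-\varepsilon+o(1)}$.

Thus, with probability $1-o(1)$ uniformly in $F$, $y_0$ and $k$, every dial satisfies $|d\xi-y|\le r$ and has no candidate other than $\xi$. We work on this event. If $\xi$ is a candidate, then no jump separates $d\xi$ from $y$. The output is therefore either $F(y)$ or $1/2$. It equals $F(y)$ as soon as some dial satisfies

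$$
2r<\operatorname{dist}(y)\le B,
\tag{A.3}
$$

because $\xi$ is then a candidate of that dial.

*Abstentions have probability at most $q+o(1)$.* Define $x\in[0,1]$ by

$$
Q^{1-x}=\min\big\{\max\{\operatorname{dist}(y),1\},\,Q\big\}.
$$

With probability at least $1-q$ we have $x\notin\operatorname{sh}G$. Since $G$ is open, $[x,\min\{2x,1\}]$ then lies in a component $[u,v]$ of its complement. For this dial, $\operatorname{dist}(y)\le3Q^{1-x}\le B$. If $v=1$, then $r=0$ and (A.3) holds. If $v<1$, then $2x\le v$, so

$$
\operatorname{dist}(y)\ge Q^{1-x}\ge Q^{1-v/2}>2r,
$$

and (A.3) holds again. Averaged over $G$ and the moduli, the expected output is thus within $q/2+o(1)$ of $F(y)$.

*Few clusters suffice.* There are $O(Q^2)$ pairs $(y_0,k)$, and $q/2<\eta$. Draw $O(\log Q)$ independent samples of $G$ and the moduli. By Hoeffding's inequality and a union bound, for some outcome the average of the corresponding expected outputs is within $\eta$ of $F(y_0+k)$ for all pairs. Take the disjoint union of these chains, with equal initial weights. For small $\varepsilon$ it has at most $Q^{1-\gamma}$ states. ∎

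### Proof of Theorem 3.2

Fix $0<\gamma<\Gamma(2\eta-)$, and choose $\eta'<\eta$ with $\gamma<\Gamma(2\eta'-)$. Let $0<\varepsilon<1/4$, $\rho=\Lambda^{-\varepsilon}$ and $Q=\lceil\Lambda/\rho^2\rceil$. All estimates below are uniform in $s_0$.

*The clock.* Put $t_0=0$ and

$$
\lambda_{k+1}=1+\lfloor\rho\min\{t_k,\sigma^2M^2\}\rfloor,\qquad t_{k+1}=t_k+\lambda_{k+1},\qquad\lambda=1+\lfloor\rho\sigma^2M^2\rfloor .
$$

Let $k_*$ be the first index with $t_k\ge\sigma^2M^2$. Before that index we have $t_{k+1}\ge(1+\rho)t_k$, and $t_1=1$. So $k_*=O(\rho^{-1}\log M)=O(\rho^{-2})$. Also $\lambda_k=\lambda$ for $k>k_*$, and $M/\lambda\le2\Lambda/\rho$.

The clock is a chain on $\{0,\dots,k_*\}$ started at $0$. In state $k$ it ticks with probability $1/\lambda_{k+1}$, and then moves to $\min\{k+1,k_*\}$. Otherwise it stays in place. The time $S_k$ of its $k$th tick satisfies

$$
\mathbb ES_k=t_k,\qquad\operatorname{var}S_k=\sum_{j\le k}\lambda_j(\lambda_j-1)\le\rho\,\beta(t_k)^2 .
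\tag{A.4}
$$

The expected number of ticks up to time $N$ is at most $k_*+N/\lambda=o(Q)$. So there are at most $Q$ ticks with probability $1-o(1)$.

*Switching times in ticks.* Let $k(\tau)=\max\{k:t_k\le\tau\}$. Since $(k-k_*)\lambda\le t_k\le k\lambda$, for integer $\tau\ge0$ we have

$$
k(\tau)=\tau/\lambda+O(k_*+1),\qquad0\le\tau-t_{k(\tau)}\le\lambda_{k(\tau)+1}-1\le\rho\,\beta(\tau).
\tag{A.5}
$$

Draw $(\tau_1,\dots,\tau_I)$ from its law under $s_0$, independently of the clock. Put $g=1+\lfloor\rho\sigma M^{3/2}/\lambda\rfloor$. Let $e_i$ be $k(\tau_i)-k(\tau_1)$ rounded down to a multiple of $g$, and set

$$
\hat\tau_i=S_{k(\tau_1)+e_i}.
$$

These times are nondecreasing in $i$. The rounding has no effect for $i=1$. For $i\ge2$ it changes the conditional mean of $\hat\tau_i$ by at most $(g-1)\lambda\le\rho\sigma M^{3/2}$. This is $O(\rho\beta(\tau_i))$ with probability $1-o(1)$, because $\tau_i\asymp M$ by Lemma 2.5 and $\sigma M^{3/2}\le M$.

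By (A.4), (A.5) and Chebyshev's inequality, Lemma 2.6 applies with $\epsilon=\rho^{1/4}$. Hence

$$
\max_{t\le N}\big|\mathsf P(\hat\tau_i\le t)-\mathsf P(\tau_i\le t)\big|\to0,\qquad1\le i\le I.
\tag{A.6}
$$

*There are few patterns.* Call the draw *typical* if $|\tau_i-MT_i|\le W/\rho$ for all $i\le I$. This has probability $1-o(1)$ by Lemma 2.5. Since $W/\rho=o(M)$, a typical draw has $k(\tau_I)=o(Q)$.

For a typical draw, $e_i$ is a multiple of $g$ within $O\big(W/(\rho\lambda)+k_*+g\big)$ of $M(T_i-T_1)/\lambda$. The latter number depends on $s_0$ only through $m_0$. Moreover $\lambda g\ge\max\{1,\rho\sigma M^{3/2}\}\ge\rho W/2$. So each $e_i$ takes $O(\rho^{-2})$ values. Over all $s_0$ and all typical draws, there are thus $O(\rho^{-2I})$ *patterns* $(m_0,e_1,\dots,e_I)$.

*The abstraction.* For each pattern, apply Theorem 3.1 with error $\eta'$ to

$$
F(y)=\big(m_0+\#\{i:e_i\le y\}\big)\bmod2 .
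$$

Couple the resulting counter to the clock so that it makes one transition per tick, and take the disjoint union over the patterns. This chain does not depend on $s_0$. Its number of states is at most

$$
O(\rho^{-2I})\,(k_*+1)\,Q^{1-\gamma}=\Lambda^{1-\gamma+O(\varepsilon)}.
$$

The initial law is that of the following procedure. Draw $(\tau_1,\dots,\tau_I)$, select its pattern, and start the counter at $y_0=-k(\tau_1)$. If the draw is not typical, start anywhere.

Condition on a typical draw and on a path of the clock with $k\le Q$ ticks up to time $t$. The expected output is then within $\eta'$ of

$$
F(y_0+k)=m_0+(1-2m_0)\sum_{i=1}^I(-1)^{i-1}\mathbb 1_{\{\hat\tau_i\le t\}}.
$$

Taking expectations and using (A.6) and (2.4), we obtain $|\hat\mu(t)-\mu(t)|\le\eta'+o(1)\le\eta$ for all $t\le N$. Letting $\varepsilon\to0$ and $\gamma\uparrow\Gamma(2\eta-)$ proves the first bound.

For the second bound, couple the clock to an exact countdown on $\{0,\dots,Q\}$, started at $\min\{k(\tau_1),Q\}$. For a typical draw it reaches zero at time $\hat\tau_1$. This chain has $\Lambda^{1+O(\varepsilon)}$ states, and (A.6) applies. ∎

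### Proof of Lemma 4.1

Consider a block of level $j<J$ in which $d$ distinct states are visited. Let $d_1,\dots,d_b$ be the corresponding numbers for its sub-blocks of level $j+1$. We always have $\log d\ge\frac1b\sum_i\log d_i$.

If the block has no return, then its even-numbered sub-blocks visit pairwise disjoint sets of states, and so do its odd-numbered ones. In that case $d\ge\frac12\sum_id_i$. By concavity of the logarithm,

$$
\log d\ge\log(b/2)+\frac1b\sum_i\log d_i .
$$

So the average of $\log d$ over level $j$ exceeds the average over level $j+1$ by at least $(1-f_j)\log(b/2)$. The average is at most $\log n$ at level $0$ and nonnegative at level $J$. Summing over $j$ proves the claim. ∎

### Proof of Lemma 4.2

The process $D_k^\Delta$, $0\le k<L_0$, is a martingale bounded by one. Stop it when it first takes a value at most $\varepsilon$, or else at time $L_0-1$. This gives $\mathbb ED_0^\Delta\le\varepsilon+\mathsf P(\mathcal E_\Delta)$.

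For the second claim, define

$$
A_k(r)=\Delta^{-2}\sum_{|i|<\Delta}(\Delta-|i|)\,Y_k(r+i)\in[0,1].
$$

Direct computation gives $A_k(t_*+1)-A_k(t_*)=D_k^\Delta/\Delta$ and

$$
|A_k(r+1)-2A_k(r)+A_k(r-1)|=\frac{|Y_k(r+\Delta)-2Y_k(r)+Y_k(r-\Delta)|}{\Delta^2}\le\frac2{\Delta^2}.
$$

Suppose that $z(k)=z(k+\ell)$ with $k+\ell<L_0$. Since the chain is time-homogeneous, $A_{k+\ell}(t_*)=A_k(t_*-\ell)$. All terms are defined because $L_0+\Delta\le t_*$. Summing first differences, we obtain

$$
A_k(t_*)-A_{k+\ell}(t_*)\ge\frac{\ell D_k^\Delta}{\Delta}-\sum_{i=1}^\ell\frac{2i}{\Delta^2}\ge\frac\ell\Delta\Big(D_k^\Delta-\frac{2\ell}\Delta\Big).
$$

Now let $L_j\le\varepsilon\Delta/4$. On $\mathcal E_\Delta$, the martingale $k\mapsto A_k(t_*)$ oscillates by at least $\varepsilon L_{j+1}/(2\Delta)$ in every block of level $j$ that has a return. On $\mathcal E_\Delta\cap\{f_j\ge\varepsilon\}$, the sum of its squared oscillations over the blocks of level $j$ is therefore at least $\varepsilon^3b^jL_{j+1}^2/(4\Delta^2)$.

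By Doob's inequality, the expected squared oscillation in a block is at most 16 times the expected squared increment across that block. Martingale increments are orthogonal, and a variable in $[0,1]$ has variance at most $1/4$. So the sum of the squared oscillations has expectation at most 4. Markov's inequality completes the proof. ∎

### Proof of Theorem 4.3

If the lower limit of $\log n/\log\Lambda$ is at least one, there is nothing to prove. Otherwise pass to a subsequence along which the ratio tends to this lower limit $\alpha<1$.

Fix $0<\varepsilon<1/2-\eta$ and an integer $J\ge8$. Let $b$ be the largest even integer with $b^J\le\min\{\Lambda,t_*/2\}$, and let $L_J=\lfloor t_*/(2b^J)\rfloor$. Then $b^J\asymp\Lambda$ and $t_*/4\le L_0\le t_*/2$.

*One scale.* Fix $x\in(0,1/2)$, and let $\Delta(x)=\lceil t_*\Lambda^{-x}\rceil\asymp L_0b^{-Jx}$. Call level $j$ *admissible for $x$* if $Jx<j<2Jx-2$. For such a level,

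$$
\frac{L_j}{\Delta(x)}\asymp b^{Jx-j}\to0,\qquad\frac{\Delta(x)^2}{b^jL_{j+1}^2}\asymp b^{j+2-2Jx}\to0 .
$$

Lemma 4.2 and (4.1) give

$$
\mathsf P(\mathcal E_{\Delta(x)})\ge1-2\eta-\varepsilon-o(1),\qquad\mathsf P\big(\mathcal E_{\Delta(x)}\cap\{f_j\ge\varepsilon\}\big)\to0 .
\tag{A.7}
$$

Consequently,

$$
\mathsf P(f_j\ge\varepsilon\text{ for some }j\text{ admissible for }x)\le2\eta+\varepsilon+o(1).
\tag{A.8}
$$

*The gap set of a trajectory.* Define

$$
G=\bigcup\Big\{\Big(\frac{j-4}J,\frac{j-3}J\Big):\ 4\le j\le J-3,\ f_j\ge\varepsilon\Big\}.
$$

By Lemma 4.1, at most $J(\alpha+\varepsilon)+o(1)$ levels have $f_j<\varepsilon$. Six of the $J$ levels are left out of the union. So, far enough along the sequence, every trajectory satisfies

$$
|G|\ge1-\alpha-2\varepsilon-6/J .
\tag{A.9}
$$

Put $x_*=\frac12-\frac1{4J}$. Given $x'>0$, let $x=\min\{x'+3/J,\,x_*\}$. Suppose that $x'$ lies in the shadow of the interval associated with level $j$, that is, $(j-4)/2<Jx'<j-3$. Then

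$$
Jx\le Jx'+3<j,\qquad2Jx-2=\min\{2Jx'+4,\ J-\tfrac52\}>j .
$$

So $j$ is admissible for $x$, and (A.8) yields $\mathsf P(x'\in\operatorname{sh}G)\le2\eta+\varepsilon+o(1)$.

The possible values of $G$ form a finite family that depends only on $J$. Hence finitely many points $x'$ represent all the events $\{x'\in\operatorname{sh}G\}$, and the error term is uniform in $x'$. Comparing with (2.2), we obtain

$$
\Gamma(2\eta+2\varepsilon)\ge1-\alpha-2\varepsilon-6/J .
$$

Letting $J\to\infty$ and $\varepsilon\to0$ gives $\alpha\ge1-\Gamma(2\eta+)$.

*The monotone case.* If $PH\ge H$, then $Y_k(r)$ is nondecreasing in $r$, and so $D_k^\Delta$ is nondecreasing in $\Delta$. Thus $\mathcal E_{\Delta(x_*)}\subset\mathcal E_{\Delta(x)}$ for $x\le x_*$. As shown above, every level $4\le j\le J-3$ is admissible for some $x\le x_*$.

By (A.7), $\mathsf P(\mathcal E_{\Delta(x_*)}\cap\{G\ne\emptyset\})\to0$, while $\mathsf P(\mathcal E_{\Delta(x_*)})$ stays bounded away from zero. So $G$ is empty for some trajectory, and (A.9) gives $\alpha\ge1-2\varepsilon-6/J$. For small $\varepsilon$ and large $J$ this contradicts $\alpha<1$. ∎

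### Proof of Theorem 2.2

The upper bound is Theorem 3.2. For the lower bound, fix an OFF initial state with $0<T_1<T_d/RC$, and put $t_*=\lfloor MT_1\rfloor$. Then $t_*\ge c\Lambda$ for a constant $c>0$.

For fixed $x\in(0,1/2)$ and $\Delta=\lceil t_*\Lambda^{-x}\rceil$, we have $W=o(\Delta)$ and $\Delta=o(M)$. In particular $t_*+\Delta\le N$ for small $h$. By Lemma 2.5, $(\tau_1-t_*)/\Delta\to0$ in probability and $\mathsf P(\tau_2>t_*+\Delta)\to1$. Therefore

$$
\frac1\Delta\sum_{i=1}^\Delta\big[\mu(t_*+i)-\mu(t_*+1-i)\big]\to1 .
\tag{A.10}
$$

Every chain with error at most $\eta$ thus satisfies (4.1), and Theorem 4.3 applies. The last assertion holds because a monotone function has at most countably many discontinuities. ∎

### Proof of Theorem 2.4

The upper bound on $n_{sw}$ is in Theorem 3.2. For the lower bound, make the target set absorbing and let $H$ be its indicator. Then $PH\ge H$ and $\hat\mu(t)=\mathsf P(\hat\tau\le t)$. The limit (A.10) also holds with $\mathsf P(\tau_1\le t)$ in place of $\mu(t)$. So the second part of Theorem 4.3 applies.

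For $n_{lin}$ we sample Fourier coefficients, as in [6]. Let $U$ be the indicator of $\{0,\dots,N\}$ on the integers modulo $2N+1$. Then $U(t-\tau)=\mathbb 1_{\{\tau\le t\}}$ for $0\le t,\tau\le N$. The Fourier coefficient of $U$ at frequency $j$, $|j|\le N$, is $O(1/(1+|j|))$. Hence $U$ is a convex combination of real sinusoids of amplitude $O(\log N)$.

By Hoeffding's inequality and a union bound over the $2N+1$ points, some average $\tilde U$ of $O(\log^3N)$ of these sinusoids is uniformly within $\eta/(2I)$ of $U$. In (2.4), replace each $\mathsf P(\tau_i\le t)$ by $\mathbb E\big[\tilde U(t-\tau_i)\mathbb 1_{\{\tau_i\le N\}}\big]$. The total error is at most $\eta/2+o(1)$.

For every $s_0$, the resulting function of $t$ lies in the span of the constant function and of the sines and cosines at the sampled frequencies. It is therefore the output of one fixed block-diagonal system of rotations, with an initial vector that depends on $s_0$. The order of this system is $O(\log^3N)=O(\log^3\Lambda)$. ∎
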